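# Simultaneous inference on class counts under independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ parameters belongs to one of $K$ classes, and a lower confidence bound is wanted for the size of every class. Suppose that the units are independent, and that the $K$ bounds are computed separately, each at the full level $\alpha\le 1/e$, by any symmetric and monotone methods. We prove that the expected number of bounds that fail is at most
$$(K-1)\{1-(1-\alpha)^{\kappa/(K-1)}\}\le-\kappa\log(1-\alpha),$$
and that this is sharp. Here $\kappa$ measures how many wrong classes a single unit can be confused with.

With the ordinary $p$-value for the class favoured by the data, and $p$-value one for the other classes, $\kappa\le2$ however large $K$ is. We show this for all convex partitions of a normal mean vector with known covariance, and for all interval partitions under monotone likelihood ratio. The upper bound extends to post-hoc statements on all subsets of units, up to a factor that tends to one as $\alpha\to0$.

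For signs, we settle a conjecture of Heller and Solari. Under independence and monotone likelihood ratio, and for $\alpha<1/2$, two unconditional level $\alpha$ partial conjunction bounds form a $1-\alpha$ interval for the number of positive parameters. This holds for a class of combining functions that includes Fisher's, Stouffer's and Simes'. It fails for the maximum $p$-value, even in an exponential family.

## 1 Introduction

Let $\theta_1,\ldots,\theta_n$ be the parameters of $n$ independent units, such as studies or subgroups. The parameter space is partitioned into $K\ge2$ classes, and $c(i)\in[K]$ is the class of $\theta_i$. For $\mathcal I\subseteq[n]$, let
$$n_k(\mathcal I)=|\{i\in\mathcal I:c(i)=k\}|,\qquad n_k=n_k([n]).$$
Directional inference is the case $K=2$. Other examples are effects graded from harmful to beneficial, and subgroups classified by their best treatment. We seek bounds $L_k$ with
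$$\mathbb P(n_k\ge L_k\text{ for all }k)\ge1-\alpha,\tag{1}$$
and post-hoc bounds $\ell_k(\cdot)$ with
$$\mathbb P\big(n_k(\mathcal I)\ge\ell_k(\mathcal I)\text{ for all }k\text{ and all }\mathcal I\big)\ge1-\alpha.\tag{2}$$

Many bounds are available for a single class, and the Bonferroni inequality combines them if each is computed at level $\alpha/K$. Logic alone does not remove this factor. At the true counts, all $K$ hypotheses "class $k$ has at most $n_k$ members" are true, and each is on its boundary.

### 1.1 Earlier results on the correction over classes

For one parameter, the partitioning principle allows a class to be chosen without correction (Jones and Tukey, 2000; Finner and Strassburger, 2002; Goeman et al., 2010; Eggers and Li, 2026). Bauer et al. (1986) and Guo and Romano (2015) obtained similar savings for individual sign discoveries with Bonferroni and Holm type procedures.

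For counts of signs, Jaljuli et al. (2023) used partial conjunction bounds at level $\alpha/2$ in each direction. Heller and Solari (2024) obtained (1) and (2) for $K=2$ by conditioning on the observed signs, which doubles the selected $p$-values. In §E.1 of the arXiv version, they conjectured that (1) needs neither halving nor doubling, for continuous exponential families and a large class of combining functions. They also gave a discrete example in which it fails.

Djordjilović et al. (2025) removed the factor of two in a related problem: testing whether at least $r>(n+1)/2$ normal means share a sign, with the Bonferroni or Šidák combination.

### 1.2 Overview of the results

Theorem 3.1 gives the sharp multiplicity factor for separately computed bounds. It is governed by the number of classes competing for one unit, and it stays bounded as $K$ grows. Theorem 3.2 extends the upper bound to post-hoc inference.

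In §4 we prove the conjecture of Heller and Solari for a large class of combining functions, and show that some restriction on the combining function is necessary. In §5 we verify our assumptions in three general settings. Table 1 shows what the results give for (1). All proofs are in Appendix A.

**Table 1.** Levels per class that suffice for 95% joint coverage, with independent normal estimates of known variance. In the third row, the five estimates within a unit are independent with a common variance.

| Classes | $K$ | $\kappa$ | Bonferroni | This paper |
|---|---|---|---|---|
| Positive, non-positive | 2 | 1 | 0.025 | 0.05 |
| Five intervals, each at least 3 standard errors wide | 5 | 1.003 | 0.01 | 0.0486 |
| Best of five treatments | 5 | 1.6 | 0.01 | 0.0307 |
| Full ranking of five treatments | 120 | 2 | 0.0004 | 0.0246 |

## 2 Background on bounds for a single class

Let $p_{ik}$ be a $p$-value for the hypothesis $c(i)\ne k$, and let $p_{\mathcal Jk}=(p_{ik})_{i\in\mathcal J}$. Throughout, $U_1,U_2,\ldots$ are independent and uniform on $[0,1]$.

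**Local tests.** Class $k$ is analysed with measurable tests $\phi_d^k:[0,1]^d\to\{0,1\}$, $d\in[n]$, where 1 means rejection. We set $\phi^k_0=0$, and omit $d$ when it is clear. The tests may differ between classes. We assume:

**(A0)** Each $\phi_d^k$ is symmetric, is nonincreasing in every argument, and satisfies $\mathbb E\phi_d^k(U_1,\ldots,U_d)\le\alpha$.

**Partial conjunction bounds.** The hypothesis $n_k\le r-1$ is rejected if $\phi^k(p_{\mathcal Jk})=1$ for every $\mathcal J$ of size $n-r+1$ (Benjamini and Heller, 2008). Test $r=1,2,\ldots$ in order, and let $L_k$ be the number of rejections before the first acceptance. Then $L_k>n_k$ implies the event
$$A_k=\{\phi^k(p_{\mathcal Jk})=1\text{ for all }\mathcal J\text{ with }|\mathcal J|=n-n_k\}.$$

A bound on $\mathbb P(A_k)$ covers every symmetric, monotone confidence bound $L:[0,1]^n\to\{0,\ldots,n\}$ that is valid for all independent $p$-values. Indeed, the tests $\phi_d(x)=\mathbf 1\{L(x,0,\ldots,0)>n-d\}$ satisfy (A0), and $L>n_k$ implies the corresponding event $A_k$. See Wang and Owen (2019) for this type of reduction.

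**Post-hoc bounds.** Closed testing gives
$$\ell_k(\mathcal I)=\min\{|\mathcal I\setminus\mathcal J|:\mathcal J\subseteq[n],\ \phi^k(p_{\mathcal Jk})=0\}$$
(Goeman and Solari, 2011; Goeman et al., 2021). If $\ell_k(\mathcal I)>n_k(\mathcal I)$ for some $\mathcal I$, then the following event occurs:
$$E_k=\{\phi^k(p_{\mathcal Jk})=1\text{ for all }\mathcal J\supseteq\{i:c(i)\ne k\}\}.$$

## 3 Simultaneous inference on any number of classes

Let $\kappa\in[1,K-1]$. We make two assumptions on the $p$-values.

**(A1)** For each unit $i$ there are numbers $v_i\in[0,1]$ and $w_{ik}\in[0,v_i]$, $k\ne c(i)$, with $\sum_{k\ne c(i)}w_{ik}\le\kappa v_i$, such that for all $u\in[0,1)$,
$$\mathbb P(p_{ik}\le u)\le w_{ik}u\quad(k\ne c(i)),\qquad \mathbb P(p_{ic(i)}>u)\ge v_i(1-u).$$

**(A2)** For each $k$, the $p$-values $p_{1k},\ldots,p_{nk}$ are independent.

Informally, unit $i$ is ambiguous with probability $v_i$. It then supports its own class no more than a uniform $p$-value would, and it acts as a uniform $p$-value for at most $\kappa$ wrong classes on average. Otherwise it gives no support to any wrong class. The numbers $v_i$ and $w_{ik}$ may depend on the unknown parameters. The analyst needs only $\kappa$.

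### 3.1 Bounds on the class sizes

**Theorem 3.1.** *Under (A0)–(A2), for $\alpha\le1/e$,*
$$\sum_{k=1}^K\mathbb P(L_k>n_k)\le\sum_{k=1}^K\mathbb P(A_k)\le(K-1)\big\{1-(1-\alpha)^{\kappa/(K-1)}\big\}\le-\kappa\log(1-\alpha).\tag{3}$$
*For each $K$, $\kappa$ and $\alpha\le 1/e$, the third expression is the supremum of the first over all $n$, tests and distributions satisfying (A0)–(A2). For Bonferroni or Simes local tests, it can be replaced by $\kappa\alpha$.*

For $\kappa=1$, the sharp bound equals $\alpha$ at $K=2$ and increases only to $-\log(1-\alpha)$. Thus any number of separate 95% bounds have joint coverage at least 94.87%. In general, for $\alpha\le1/e$, computing each bound at level $1-e^{-\alpha/\kappa}$ gives (1).

The proof combines two effects. First, a symmetric monotone test can spend only about a fraction $x$ of its level when only a fraction $x$ of its arguments can be small. Second, a unit that may be counted in a wrong class is often missed in its own class. This makes its own class harder to overcount.

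Symmetry is essential. Suppose that all units belong to class $K$, and that unit $k<K$ can be confused only with class $k$. If the global test for class $k$ uses only unit $k$, the total error is $(K-1)\alpha$, although $\kappa=1$.

### 3.2 Post-hoc bounds for all subsets

For $0<\alpha<1/e$, define the increasing function
$$C(\alpha)=1+\frac{\log4}{\log(1/\alpha)}+\frac{4\alpha}{1-e\alpha}.$$

**Theorem 3.2.** *Under (A0)–(A2), for $\alpha<1/e$,*
$$\sum_{k=1}^K\mathbb P\big(\ell_k(\mathcal I)>n_k(\mathcal I)\text{ for some }\mathcal I\big)\le-C(\alpha)\,\kappa\log(1-\alpha).$$
*If the local tests are unchanged when arguments exceeding some $\tau<1$ are replaced by 1, then $C(\alpha)$ can be replaced by $1/(1-\tau)$.*

So $K$ separate closed testing procedures have total error at most $\{1+o(1)\}\kappa\alpha$ as $\alpha\to0$, uniformly in $K$, $n$ and the local tests. At $\alpha=0.05$ the bound is $0.087\kappa$. For Simes' tests we may take $\tau=\alpha$, which gives $0.054\kappa$.

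## 4 Inference on positive and non-positive parameters

Let $p_i$ be the one-sided $p$-value for $\theta_i\le0$, let $q_i=1-p_i$, and let $t$ be the number of positive parameters. We assume:

**(M)** The $p_i$ are independent. The density of $p_i$ on $[0,1]$ is nondecreasing if $\theta_i\le0$, and nonincreasing if $\theta_i>0$.

This holds for independent continuous statistics with monotone likelihood ratio (MLR) and a common support. In particular, it holds in continuous one-parameter exponential families.

Let $L^+$ and $L^-$ be the partial conjunction bounds computed from $(p_i)$ and $(q_i)$, with local tests $\phi^+$ and $\phi^-$. The interval $[L^+,n-L^-]$ covers $t$ unless one of the following events occurs:
$$A^+=\{\phi^+(p_{\mathcal J})=1\text{ for all }|\mathcal J|=n-t\},\qquad A^-=\{\phi^-(q_{\mathcal J})=1\text{ for all }|\mathcal J|=t\}.$$
The conjecture of Heller and Solari is that the supremum of $\mathbb P(A^+)+\mathbb P(A^-)$ is $\alpha$ for a large class of tests. Here the $p$-values above $1/2$ are used as they are, so (A1) need not hold. We use a condition on the tests instead.

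**(A3)** Each local test rejects with probability at most $\alpha$ whenever its arguments are independent and each is symmetric and unimodal about $1/2$. A point mass at $1/2$ is allowed.

**Theorem 4.1.** *Let $\alpha<1/2$. Assume (M), and let $\phi^+$ and $\phi^-$ satisfy (A0) and (A3). Then, for every $n$ and $t$,*
$$\mathbb P(A^+)+\mathbb P(A^-)\le\alpha,\qquad\text{and hence}\qquad\mathbb P(L^+\le t\le n-L^-)\ge1-\alpha.$$

Equality holds at $\theta=0$ if $\phi_n^+$ has size exactly $\alpha$. The result cannot extend to $\alpha>1/2$: with $n=2$, $t=1$ and nearly uniform $p$-values, the sum approaches $2\alpha^2$.

**Proposition 4.2.** *For $\alpha<1/2$, condition (A3) holds for:*

1. *Every test satisfying (A0) that depends on each argument $x_j$ only through $\min(x_j,1/2)$. This includes the Bonferroni, Šidák and Simes tests.*
2. *Every test that rejects when $\sum_j\Psi^{-1}(1-x_j)$ is at least its upper $\alpha$ null quantile, where $\Psi$ is a distribution function whose density is symmetric and unimodal about zero. This includes the Stouffer, logit and Cauchy combinations.*
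3. *Fisher's test.*

Conditions (M) and (A0) alone are not enough.

**Proposition 4.3.** *Let $\alpha\in(0,1)$, and use $\phi_d(x)=\mathbf 1\{\max_jx_j\le\alpha^{1/d}\}$ in both directions. For independent observations from the exponential family with densities $(1+\theta)x^\theta$ on $(0,1)$, the supremum over $n$ and $\theta$ of $\mathbb P(t\notin[L^+,n-L^-])$ is at least $2\alpha-\alpha^2$.*

## 5 Applications

In each application, the data of unit $i$ select a class $D_i$, and we set $p_{ik}=1$ for $k\ne D_i$. Let $e_i=\mathbb P(D_i\ne c(i))$. Independence of the units gives (A2), so only (A1) needs to be checked.

### 5.1 Convex classes of normal mean vectors

Let $X_i\sim N(\theta_i,\Sigma_i)$ in $\mathbb R^d$, with $\Sigma_i$ known and positive definite. Let the classes be nonempty convex sets that partition $\mathbb R^d$. Let $D_i$ be the class containing $X_i$, and let $\delta_i$ be the Mahalanobis distance from $X_i$ to the complement of that class. Put $p_{iD_i}=\Phi(-\delta_i)$, where $\Phi$ is the standard normal distribution function. For a polyhedral class this is the usual intersection–union $p$-value (Sasabuchi, 1980), with no adjustment for selection.

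**Proposition 5.1.** *These $p$-values satisfy (A1) with $\kappa=\max(1,2\max_ie_i)\le2$.*

The cost therefore does not grow with the dimension or with the number of classes. This covers the $2^d$ sign patterns of $d$ endpoints, and the $d!$ rankings of $d$ treatments, with ties broken by index. Two cases give smaller constants.

- **Best treatment.** With $K$ treatments and $\Sigma_i=\sigma_i^2I$, we have $e_i\le1-1/K$, so $\kappa\le2(K-1)/K$. The $p$-value is the one-sided comparison of the winner with the runner-up. Its conditional validity after doubling is due to Gutmann and Maymin (1987); see also Hung and Fithian (2019).
- **Graded effects.** If $d=1$ and each class is at least $\Delta$ standard errors wide, then $e_i\le1/2+\Phi(-\Delta)$, so $\kappa\le1+2\Phi(-\Delta)$.

### 5.2 Intervals under monotone likelihood ratio

Let $X_i$ be real, with an MLR family of densities that are positive exactly on a common open interval. Write $F_{i,b}$ for its distribution function at parameter value $b$.

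Let the classes be $(b_{k-1},b_k]$, where $b_0=-\infty$, $b_K=\infty$, and the other cut points lie in the parameter space. Set $D_i=k$ if $X_i$ lies between the medians of $F_{i,b_{k-1}}$ and $F_{i,b_k}$, and in that case put
$$p_{ik}=\max\{1-F_{i,b_{k-1}}(X_i),\ F_{i,b_k}(X_i)\}.$$
Terms and constraints involving $b_0$ or $b_K$ are omitted. This is the $p$-value of the two one-sided tests.

**Proposition 5.2.** *These $p$-values satisfy (A1) with $\kappa=\max(1,2\max_ie_i)\le2$. If $K=2$, then $\kappa=1$.*

### 5.3 Conditionally valid $p$-values

Let the model, the classes and the selection rule be arbitrary. Suppose that $\mathbb P(p_{ik}\le u\mid D_i=k)\le u$ for all $u$ and all $k\ne c(i)$. Then (A1) holds with $\kappa=1$: take $w_{ik}=\mathbb P(D_i=k)$ and $v_i=e_i$.

## 6 Concluding remarks

Our theorems determine the cost of combining existing bounds. They do not show that these bounds dominate those of Heller and Solari. The adaptive tests of those authors double the selected $p$-values but discard the others, which is preferable when many units are far from the class in question.

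Discarding violates (A0), however, and separate adaptive bounds need not obey (3) when $K\ge3$. If all units lie in class $K$, with a large block on the boundary of each other class, the total error can approach $(K-1)\alpha$.

Independence cannot simply be dropped. If all the $p_i$ in §4 equal one uniform variable and $0<t<n$, Simes' tests give total error $2\alpha$. It remains open which forms of dependence preserve (3), and what the best constant in Theorem 3.2 is at a fixed level.

## References

Bauer, P., Hackl, P., Hommel, G. and Sonnemann, E. (1986). Multiple testing of pairs of one-sided hypotheses. *Metrika* 33.

Benjamini, Y. and Heller, R. (2008). Screening for partial conjunction hypotheses. *Biometrics* 64.

Birnbaum, Z. W. (1948). On random variables with comparable peakedness. *Ann. Math. Statist.* 19.

Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* 30.

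Djordjilović, V., Sofer, T. and Dreyfuss, J. M. (2025). Directional replicability: when can the factor of two be omitted. arXiv:2510.11273.

Eggers, A. C. and Li, Z. (2026). Classification testing: a new framework for drawing qualitative conclusions from quantitative estimates. arXiv:2608.23315.

Finner, H. (1992). A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* 20.

Finner, H. and Strassburger, K. (2002). The partitioning principle: a powerful tool in multiple decision theory. *Ann. Statist.* 30.

Goeman, J. J., Hemerik, J. and Solari, A. (2021). Only closed testing procedures are admissible for controlling false discovery proportions. *Ann. Statist.* 49.

Goeman, J. J. and Solari, A. (2011). Multiple testing for exploratory research. *Statist. Sci.* 26.

Goeman, J. J., Solari, A. and Stijnen, T. (2010). Three-sided hypothesis testing: simultaneous testing of superiority, equivalence and inferiority. *Stat. Med.* 29.

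Guo, W. and Romano, J. P. (2015). On stepwise control of directional errors under independence and some dependence. *J. Statist. Plann. Inference* 163.

Gutmann, S. and Maymin, Z. (1987). Is the selected population the best? *Ann. Statist.* 15.

Han, T. S. (1978). Nonnegative entropy measures of multivariate symmetric correlations. *Inform. Control* 36.

Heller, R. and Solari, A. (2024). Simultaneous directional inference. *J. R. Stat. Soc. B* 86. arXiv:2301.01653.

Hung, K. and Fithian, W. (2019). Rank verification for exponential families. *Ann. Statist.* 47.

Jaljuli, I., Benjamini, Y., Shenhav, L., Panagiotou, O. A. and Heller, R. (2023). Quantifying replicability and consistency in systematic reviews. *Stat. Biopharm. Res.* 15.

Jones, L. V. and Tukey, J. W. (2000). A sensible formulation of the significance test. *Psychol. Methods* 5.

Sasabuchi, S. (1980). A test of a multivariate normal mean with composite hypotheses determined by linear inequalities. *Biometrika* 67.

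Wang, J. and Owen, A. B. (2019). Admissibility in partial conjunction testing. *J. Amer. Statist. Assoc.* 114.

## Appendix A: Proofs

Put $\lambda=-\log(1-\alpha)$ and $g(x)=1-e^{-\lambda x}$. The function $g$ is increasing and concave, with $g(1)=\alpha$ and $g(x)\le\lambda x$.

### A.1 Two lemmas and a comparison model

The first lemma is known. Part (a) is the relative entropy form of the inequality of Han (1978), and part (b) is a case of Finner (1992). We write $D$ for relative entropy, and use subscripts for marginal laws.

**Lemma A.1.** *Let $P$ be the law of independent variables $X_1,\ldots,X_S$, and let $1\le j\le S$.*

*(a) For every $Q\ll P$, the average of $D(Q_B\|P_B)$ over the $j$-subsets $B$ of $[S]$ is at most $(j/S)D(Q\|P)$.*

*(b) Suppose that for each $j$-subset $B$, the event $G_B$ depends only on $X_B$ and has $P(G_B)\le a$. Then $P(\bigcap_BG_B)\le a^{S/j}$.*

*Proof.* The chain rule writes $D(Q\|P)=\sum_id_i$, where the $i$th term conditions on all earlier coordinates. Conditioning on fewer coordinates gives a term no larger, by convexity. So $D(Q_B\|P_B)\le\sum_{i\in B}d_i$, and averaging gives (a).

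For (b), assume that the intersection has positive probability, and let $Q$ be $P$ conditioned on it. Then $D(Q\|P)=-\log P(\bigcap_B G_B)$. Also $Q(G_B)=1$, so $D(Q_B\|P_B)\ge\log(1/a)$. Now apply (a). ∎

**Lemma A.2.** *Under (A0), $\mathbb E\phi_d(U_1,\ldots,U_j,1,\ldots,1)\le g(j/d)$ for $0\le j\le d$.*

*Proof.* If $\phi_d(1,\ldots,1)=1$, then $\phi_d$ always rejects, contrary to (A0). This settles $j=0$.

For $j\ge1$, call the expectation $a$. If $\phi_d(U_1,\ldots,U_d)=0$, then monotonicity and symmetry give $\phi_d(U_B,1,\ldots,1)=0$ for every $j$-subset $B$. Each of these events has probability $1-a$. Lemma A.1(b) yields $1-\alpha\le(1-a)^{d/j}$. ∎

**The comparison model.** Independently over units, and independently of the $U_i$, declare unit $i$ *active* with probability $v_i$. An active unit receives each *label* $k\ne c(i)$ with probability $w_{ik}/v_i$. Inactive units receive no labels. Define
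$$p^*_{ik}=\begin{cases}U_i&\text{if $i$ has label $k$, or if $i$ is active and $k=c(i)$},\\ 0&\text{if $i$ is inactive and $k=c(i)$},\\ 1&\text{otherwise}.\end{cases}$$

By (A1), $p^*_{ik}$ is stochastically no larger than $p_{ik}$. The indicators of $A_k$ and $E_k$ are nonincreasing functions of $(p_{1k},\ldots,p_{nk})$. By (A2), their probabilities can only increase when $p$ is replaced by $p^*$. We therefore prove the upper bounds for $p^*$.

Let $\mathbb P^*$ denote probability given the active set and the labels. Write

- $N$ for the number of active units;
- $T_k$ for the number of active members of class $k$;
- $M_k$ for the number of units with label $k$;
- $m_k=n-n_k$ for the number of non-members of class $k$.

Then
$$M_k\le N-T_k\le m_k,\qquad\sum_kT_k=N,\qquad\mathbb E\Big(\sum_kM_k\,\Big|\,\text{active set}\Big)\le\kappa N.\tag{4}$$

Under $\mathbb P^*$, the $p$-values for class $k$ are independent and uniform on a set $W_k$ of $M_k+T_k$ units. They equal 1 on the $m_k-M_k$ remaining non-members.

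If $M_k=0$, the local test of the set of all non-members accepts, so neither $A_k$ nor $E_k$ occurs. In particular, we may assume $N\ge1$.

### A.2 Proof of Theorem 3.1

Fix $k$ with $M_k\ge1$, and drop the subscript on $M$, $T$, $m$ and $W$. Any $M$-subset of $W$, together with the $m-M$ non-members whose $p$-value is 1, forms a set of size $m$. On $A_k$, all these sets are rejected.

By Lemma A.2 and (4), each is rejected with probability at most $a=g\{M/(N-T)\}\le\alpha$. Lemma A.1(b) gives $\mathbb P^*(A_k)\le a^{1+T/M}$. Since $a\le1/e$ and $M\le N-T$,
$$a^{T/M}\le e^{-T/(N-T)}\le\frac{N-T}{N}.$$
Hence
$$\mathbb P^*(A_k)\le\frac{N-T_k}{N}\,g\Big(\frac{M_k}{N-T_k}\Big).$$
This also holds when $M_k=0$, with the right side read as zero.

The weights $(N-T_k)/\{(K-1)N\}$ sum to one. Jensen's inequality therefore gives
$$\sum_k\mathbb P^*(A_k)\le(K-1)\,g\Big(\frac{\sum_kM_k}{(K-1)N}\Big).$$
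Now average over the labels, given the active set. By Jensen's inequality and (4), the result is at most $(K-1)g\{\kappa/(K-1)\}\le\kappa\lambda$. This proves (3).

For Bonferroni or Simes tests, the expectation in Lemma A.2 is at most $\alpha j/d$, by Simes' equality for $j$ uniform variables. The same proof with $\alpha x$ in place of $g(x)$ gives $\kappa\alpha$.

For sharpness, put all units in class $K$. Take $p=p^*$, with $v_i=1$ and $w_{ik}=w=\kappa/(K-1)$. Use the Šidák tests $\phi_d(x)=\mathbf 1\{\min_jx_j\le g(1/d)\}$. For each $k<K$, as $n\to\infty$,
$$\mathbb P(L_k>n_k)=1-\{1-w\,g(1/n)\}^n\longrightarrow g(w).\qquad∎$$

### A.3 Proof of Theorem 3.2

Fix $k$ with $M_k\ge1$, and drop subscripts as before. By (4), it suffices to prove $\mathbb P^*(E_k)\le C\lambda M/N$ for each of the two stated constants $C$. Note that $m+T\ge N$.

**Tests that ignore values above $\tau$.** Let $\mathcal J$ consist of all non-members, together with the $Y$ active members for which $U_i>\tau$. On $E_k$, this set is rejected. The variable $Y\sim\mathrm{Bin}(T,1-\tau)$ is independent of the non-members' $p$-values. Lemma A.2 gives
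$$\mathbb P^*(E_k)\le\lambda M\,\mathbb E\frac1{m+Y}\le\frac{\lambda M}{(1-\tau)(m+T)}.$$
For the last step, $m+Y$ is stochastically at least $1+\mathrm{Bin}(m+T-1,1-\tau)$. The reciprocal of the latter has mean at most $1/\{(1-\tau)(m+T)\}$.

**General tests.** Let $S=M+T=|W|$. For $B\subseteq W$, let $G_B$ be the event that the local test rejects the vector consisting of $U_B$ and $m-M$ ones. Then $G_\emptyset$ is empty, and Lemma A.2 gives, for every $B$,
$$\mathbb P^*(G_B)\le a:=g\Big(\frac S{m+T}\Big)\le\min\Big(\alpha,\frac{\lambda S}N\Big).$$

Put $F_B=\bigcap_{B\subseteq B'\subseteq W}G_{B'}$. These events increase with $B$. By symmetry, $\mathbb P^*(F_B)=f(|B|)$ for some function $f$.

The event $E_k$ implies $F_B$ for the set $B$ of the $M$ labelled units. It therefore suffices to show that
$$f(M)\le C(a)\,a\,M/S.\tag{5}$$

*Step 1: a bound for large sets.* We claim that for $1\le j\le S$,
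$$f(j)\le a\Big\{\frac jS+\frac{\log2}{\log(1/a)}\Big\}.\tag{6}$$
Let $b=\mathbb P^*(G_W)\le a$. We may assume $b>0$. Let $P$ be the law of $U_W$, and let $Q$ be its law given $G_W$. For $|B|=j$, put $q=Q(G_B)$.

Binary entropy is at most $\log2$. So data processing, symmetry and Lemma A.1(a) give
$$q\log(1/a)-\log2\le D(Q_B\|P_B)\le\frac jS\log(1/b).$$
Now $f(j)\le\mathbb P^*(G_B\cap G_W)=bq$. Also $b\log(1/b)\le a\log(1/a)$, because $b\le a<1/e$. This proves (6).

*Step 2: passing to small sets.* Choose $h=\lfloor S/M\rfloor$ disjoint blocks $B_1,\ldots,B_h\subseteq W$ of size $M$. Then $s=hM/S>1/2$. Let $V$ count the blocks for which $F_{B_l}$ occurs. We have $\mathbb E^*V=hf(M)$ and $\mathbb P^*(V\ge1)\le f(hM)$.

For $r\ge2$, colour the blocks independently and uniformly with $r$ colours. If $V\ge r$, then with probability at least $r!/r^r$ every colour contains a block for which $F_{B_l}$ occurs. In that case $G_B$ occurs for each of the $r$ unions $B$ of equally coloured blocks.

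For a fixed colouring these unions are disjoint, so the $r$ events are independent. Hence
$$\mathbb P^*(V\ge r)\le\frac{r^r}{r!}a^r\le2e^{r-2}a^r.$$
Summing over $r$ and using (6),
$$hf(M)\le a\Big\{s+\frac{\log2}{\log(1/a)}+\frac{2a}{1-ea}\Big\}\le a\,s\,C(a).$$
Dividing by $h$ gives (5). Finally, $C(a)\le C(\alpha)$. ∎

### A.4 Proof of Theorem 4.1

Let $u_i=p_i$ if $\theta_i\le0$, and $u_i=q_i$ otherwise. By (M), $u_i$ has a nondecreasing density $f_i$. Given the data, place each $i$ independently in a set $W$ with probability
$$f_i\{\min(u_i,1-u_i)\}/f_i(u_i).$$

Given $W$, the $u_i$ remain independent. For $i\notin W$ we have $u_i>1/2$. For $i\in W$, the density of $u_i$ is proportional to $f_i\{\min(u,1-u)\}$. Thus both $p_i$ and $q_i$ are then symmetric and unimodal about $1/2$.

Suppose that $W$ contains $M$ non-positive and $T$ positive parameters. Join any $M$-subset $B$ of $W$ to the non-positive units outside $W$. The resulting set has size $n-t$, and the added units have $p_i>1/2$. By monotonicity, $A^+$ implies
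$$\phi^+_{n-t}(p_B,\tfrac12,\ldots,\tfrac12)=1\quad\text{for every such }B.$$

By (A3), each of these events has conditional probability at most $\alpha$. If $M=0$, the event is deterministic, so it is impossible. Otherwise Lemma A.1(b) gives $\mathbb P(A^+\mid W)\le\alpha^{1+T/M}$.

In the same way, $\mathbb P(A^-\mid W)$ is zero if $T=0$, and is at most $\alpha^{1+M/T}$ otherwise. It remains to check that
$$2^{-s}+2^{-1/s}\le1\qquad(s>0).$$

With $y=2^{-s}$, this says that $\log y\,\log(1-y)\le(\log2)^2$. The left side is symmetric about $1/2$. On $(0,1/2)$ its derivative has the sign of $(1-y)\log(1-y)-y\log y$. This function is concave there and vanishes at both ends, so it is nonnegative. The maximum is therefore at $y=1/2$.

Thus $\mathbb P(A^+\mid W)+\mathbb P(A^-\mid W)\le\alpha$. Averaging over $W$ completes the proof. ∎

### A.5 Proof of Proposition 4.2

A symmetric unimodal law is a mixture of centred uniform laws. So we may take $x_j$ uniform on $[1/2-b_j,1/2+b_j]$, with $0\le b_j\le1/2$.

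**Part 1.** We have $\mathbb P(x_j\le u)\le u$ for $u<1/2$. So $\min(x_j,1/2)$ is stochastically at least $\min(U_j,1/2)$, and (A0) applies.

**Part 2.** This is the peakedness argument of Birnbaum (1948). The score of $x_j$ has the law $\Psi$ truncated to a symmetric interval. It is symmetric and unimodal, and its absolute value is stochastically no larger than under $\Psi$.

A sum $R$ of independent symmetric unimodal variables is symmetric and unimodal. Therefore, for $c>0$, $\mathbb P(|R+y|\ge c)$ is a nondecreasing function of $|y|$. Removing the truncations one at a time can only increase the two-sided tail of the total score. The critical value is positive, so symmetry gives the same conclusion for the upper tail.

**Part 3.** Fisher's test rejects when $\prod_jx_j\le\gamma$, where $\mathbb P(\prod_jU_j\le\gamma)=\alpha$. By the inequality of arithmetic and geometric means,
$$\mathbb P\Big(\prod_jU_j\le2^{-d}\Big)\ge\mathbb P\Big(\sum_jU_j\le d/2\Big)=\tfrac12.$$
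So $\gamma<2^{-d}$. The acceptance region is therefore a convex set containing $(1/2,\ldots,1/2)$.

Let $\pi(b)$ be the rejection probability. It follows that $\pi(0)=0$, and that $\pi(sb)\le\pi(b)$ for $0\le s\le1$. After scaling and relabelling, we may assume $b_1=1/2$.

Start from $b=(1/2,\ldots,1/2)$, where $\pi=\alpha$, and lower $b_2,\ldots,b_d$ in turn. It suffices to prove the following claim.

*Claim.* If $j\ne1$, $b_1=b_j=1/2$ and $\pi(b)<1/2$, then lowering $b_j$ does not increase $\pi$.

Let $Y=\prod_{l\ne1,j}x_l$ and $H(u)=\mathbb P(ux_1Y\le\gamma)$. The function $H$ is absolutely continuous, with $H(0+)=1$. Put $h=-H'$. We need two facts.

(i) The function $uH(u)=\mathbb E\min(u,\gamma/Y)$ is nondecreasing. Hence $uh(u)\le H(u)$ almost everywhere.

(ii) The variable $-\log(x_1Y)$ is a sum of independent exponential variables, shifted truncated exponential variables and constants. It has a log-concave density $\rho$, and we may take $h(u)=\rho\{\log(u/\gamma)\}/u$. So $\log h$ is concave in $\log u$, and $h$ is unimodal.

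Suppose that $u<1/2$ and $h(u)<h(1-u)$. By (ii), $h\le h(u)$ on $(0,u)$. By (i), for almost every such $u$,
$$1-H(u)\le uh(u)\le(1-u)h(1-u)\le H(1-u).$$
Consequently $Z(y)=H(1/2-y)+H(1/2+y)$ has a nonnegative derivative almost everywhere on $\{Z<1\}$. Thus $\min(Z,1)$ is nondecreasing on $[0,1/2]$.

When $b_j=\beta$, the value $2\pi$ is the average of $Z$ over $[0,\beta]$, read as $Z(0)$ if $\beta=0$. By assumption, the average over $[0,1/2]$ is below 1. There are two cases.

- If $Z(\beta)\ge1$, then $Z\ge1$ on $[\beta,1/2]$, which also forces $\beta>0$.
- If $Z(\beta)<1$, then $Z\le Z(\beta)$ on $[0,\beta]$ and $Z\ge Z(\beta)$ on $[\beta,1/2]$.

In both cases the average over $[0,\beta]$ is at most the average over $[0,1/2]$. This proves the claim. ∎

### A.6 Proof of Proposition 4.3

Here $q_i=X_i$ and $p_i=1-X_i$. Fix $\delta>0$ and an integer $R\ge1$. Let $m$ parameters equal zero, and let $t=Rm$ parameters equal $\delta$. With $\varepsilon=1-\alpha^{1/m}$,
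$$A^+=\{\min_iX_i\ge\varepsilon\},\qquad A^-=\{\max_iX_i\le\alpha^{1/t}\}.$$
The thresholds $\alpha^{1/d}$ increase with $d$, so each event implies all the earlier rejections in its direction. Non-coverage is therefore exactly $A^+\cup A^-$.

Since $\varepsilon\le\log(1/\alpha)/m$, as $m\to\infty$ we have
$$\mathbb P(A^+)=\alpha(1-\varepsilon^{1+\delta})^{Rm}\to\alpha,\qquad\mathbb P(A^-)=\alpha^{1+\delta+1/R}.$$
For each coordinate and each $\eta$, $\mathbb P(\varepsilon\le X_i\le\eta)\le\mathbb P(X_i\ge\varepsilon)\mathbb P(X_i\le\eta)$. Independence gives $\mathbb P(A^+\cap A^-)\le\mathbb P(A^+)\mathbb P(A^-)$.

The lower limit of the non-coverage probability is thus at least $\alpha+(1-\alpha)\alpha^{1+\delta+1/R}$. Let $\delta\to0$ and $R\to\infty$. ∎

### A.7 Proofs of Propositions 5.1 and 5.2

Fix a unit and drop its index. Let $c$ be its class, and put $e_k=\mathbb P(D=k)$ for $k\ne c$, so that $e=\sum_{k\ne c}e_k$. Take $w_k=2e_k$ and $v=\min(1,2e)$. It suffices to prove, for $k\ne c$ and $0<u\le1/2$, that
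$$e_k\le\tfrac12,\qquad\mathbb P(p_k\le u)\le2e_ku,\qquad\mathbb P(p_c>u)\ge v(1-u).\tag{7}$$
Indeed, we then have $w_k\le v$ and $\sum_kw_k=\max(1,2e)\,v$. The case $u=0$ follows by taking limits. The case $1/2<u<1$ follows because no $p$-value lies in that range. If $K=2$, then $e\le1/2$, so $\kappa=1$.

**Convex classes.** After a linear transformation, assume $\Sigma=I$. The Gaussian isoperimetric inequality (Borell, 1975) states that if a Borel set has probability $\Phi(z)$, then its open $r$-neighbourhood, $r>0$, has probability at least $\Phi(z+r)$.

Write $\mathbb P(D=k)=\Phi(z_k)$ for every class $k$. Consider the points at distance at least $r$ from the complement of class $k$. Their open $r$-neighbourhood lies inside the class. Hence, for $u=\Phi(-r)$,
$$\mathbb P(p_k\le u)\le\Phi(z_k-r).\tag{8}$$
This also holds for $r=0$.

Since $\Phi$ is log-concave, $\Phi(z+s)/\Phi(s)$ is nondecreasing in $s$ whenever $z\le0$. For such $z$,
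$$\Phi(z-r)\le2\Phi(z)u,\qquad\Phi(z+r)\ge2\Phi(z)(1-u).\tag{9}$$

A convex class that does not contain $\theta$ lies in a closed half-space with $\theta$ on its boundary. So $z_k\le0$ for $k\ne c$, and (8) and (9) give the first two parts of (7).

For the true class, (8) gives $\mathbb P(p_c>u)\ge\Phi\{\Phi^{-1}(e)+r\}$. If $e\le1/2$, this is at least $2e(1-u)$, by (9). Otherwise it is at least $\Phi(r)=1-u$. ∎

**Intervals.** By MLR, $1-F_b(X)$ has a nondecreasing density when $\theta\le b$. The same holds for $F_b(X)$ when $\theta\ge b$.

Let $k>c$ and $Y=1-F_{b_{k-1}}(X)$. Up to a null set, $\{D=k\}=\{y<Y<1/2\}$ for some $y\in[0,1/2]$. Hence $e_k\le1/2$. If $y=1/2$, then $e_k=0$ and there is nothing more to prove. Otherwise
$$\mathbb P(p_k\le u)\le\mathbb P(y<Y\le u)\le e_k\frac{(u-y)_+}{1/2-y}\le2e_ku.$$
The case $k<c$ is symmetric.

The event $\{p_c>u\}$ contains both $\{1-F_{b_c}(X)<1-u\}$ and $\{F_{b_{c-1}}(X)<1-u\}$, where an event involving $b_0$ or $b_K$ is taken to be empty. The two variables have convex distribution functions. So these events have probabilities at least $2(1-u)\mathbb P(D>c)$ and $2(1-u)\mathbb P(D<c)$, respectively.

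In terms of $X$, the events are an upper and a lower half-line. They are therefore either disjoint or exhaustive, and
$$\mathbb P(p_c>u)\ge\min\{1,2e(1-u)\}\ge v(1-u).\qquad∎$$
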